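# Randomized Consensus with Nonsymmetric Matrix Weights: Near-Diameter Time on Graph Powers and a Barrier at Cut Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies pairwise randomized gossip with fixed matrix weights that need not be symmetric. Each of the $n$ agents stores only the vector being averaged. On a bounded-degree network with algebraic connectivity $\lambda_2$, symmetric weights need $\Omega(n/\lambda_2)$ time slots to halve the root-mean-square disagreement. We show that nonsymmetric weights escape this limit in every dimension $d\ge2$. If agents may gossip within 13 hops of a connected graph of diameter $D$, centrally designed weights and selection probabilities give an $\epsilon$-consensus time of $O(nD\log(n/\epsilon))$, whatever the bottlenecks. For bounded degree and $\epsilon=1/n$, this is optimal up to a factor $O(\log n)$. Some redundancy is necessary. If one vertex separates a bounded-degree network into two parts of comparable size, halving the root-mean-square disagreement takes $\Omega(n^{5/3})$ slots for all fixed weights in all dimensions.

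## I. Introduction

Randomized gossip [2] is among the simplest ways to compute an average over a network. At each time slot, two neighbors compare their states and exchange a multiple of the difference. The method is slow on networks with long paths or narrow cuts.

Matrix weighted consensus [3] lets the coordinates of vector states interact. Le-Phan, Trinh and Nguyen [1] combined it with randomized gossip and bounded the $\epsilon$-consensus time for positive semidefinite weights. For such weights a narrow cut still forces a small spectral gap [4]. Lemma 5 of [1] also gives a convergence criterion for nonsymmetric weights, without a bound on the consensus time. We ask whether bottlenecks remain an obstacle in this larger class.

Known accelerations enlarge the algorithm. For smooth time-invariant updates of one scalar per agent on a path, Olshevsky and Tsitsiklis [5] proved that no acceleration is possible. Momentum methods [6], [7] add registers. The asynchronous method of Even et al. [8] uses a second register and a common clock. With uniform activation on a bounded-degree graph, its guaranteed time constant is of order $n/\sqrt{\lambda_2}$ slots. Lifted Markov chains remain limited by conductance [9]. Jung, Shah and Shin [10] reach diameter time, up to logarithms, with synchronous rounds and $O(nD)$ additional states. Narayanan [11] crosses one sparse cut by occasional, specially timed nonconvex updates. Here the update law of [1] is left unchanged, with no added register, counter or common clock.

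This paper makes three contributions. First, we show that on bounded-degree networks, symmetric weights and nonexpansive updates both need $\Omega(n/\lambda_2)$ slots in mean square. Second, for every $d\ge2$, we construct weights with time constant $O(nD)$ on networks spanned by a depth-$D$ tree of small cliques, with two disjoint links per tree edge (three for odd $d$). The 13th power of every connected graph with $n\ge4$ has this structure. On the 13th power of a binary tree, averaging one number takes $\Omega(n)$ wake-ups per agent, while averaging two numbers jointly takes $O(\log^2n)$. Third, we prove that on bounded-degree networks a balanced cut vertex forces $\Omega(n^{2/3})$ wake-ups per agent in mean square, for arbitrary fixed weights.

Several ingredients are borrowed. Transport by a damped wave underlies [6]–[8], and [8] drives one register by a large multiple of a difference in another. We use Lyapunov cross terms as in hypocoercivity [12], and a path argument for a Poincaré inequality [13]. The cut-vertex bound treats random activation as multiplicative noise, as in [14].

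Section II formulates the problem. Sections III and IV treat symmetric and nonsymmetric weights, and Section V gives lower bounds for all weights. An application and examples follow in Sections VI and VII, and Section VIII concludes. The longer proofs are in the appendices.

## II. Preliminaries and problem formulation

### A. Randomized protocol with general matrix weights

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and maximum degree $\Delta$. Let $\lambda_2$ be the second smallest eigenvalue of its unweighted Laplacian. Agent $i$ holds $x_i\in\mathbb R^d$.

A *protocol* consists of a stochastic matrix $[\mathrm P_{ij}]$ supported on $E$, arbitrary real $d\times d$ matrices $\mathbf A_{ij}$, and a step size $\alpha>0$. At each slot, independently of the past, a uniformly chosen agent $i$ selects $j$ with probability $\mathrm P_{ij}$. Then
$$
x_i\leftarrow x_i-\alpha\mathbf A_{ij}(x_i-x_j),\qquad x_j\leftarrow x_j+\alpha\mathbf A_{ij}(x_i-x_j),\tag{1}
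$$
simultaneously, and the other states do not change.

With $\mathbf e_i$ denoting unit vectors, put
$$
p_{ij}=\frac{\mathrm P_{ij}}n,\qquad b_{ij}=\mathbf e_i-\mathbf e_j,\qquad L_{ij}=\alpha\, b_{ij}b_{ij}^\top\otimes\mathbf A_{ij},\qquad \bar L=\sum_{i,j}p_{ij}L_{ij}.
$$
Thus $\bar L$ is $\alpha$ times the expected Laplacian of [1]. The average of the states is invariant. The disagreement $y$, obtained by subtracting this average from each state, lies in $\mathcal Y=\{y:\sum_iy_i=0\}$. It obeys $y(k+1)=W(k)y(k)$, where $W(k)=W_{ij}:=I-L_{ij}$ with probability $p_{ij}$.

### B. Consensus times

**Definition 1.** As in [1], the *$\epsilon$-consensus time*, for $0<\epsilon<1$, is
$$
T(\epsilon)=\sup_{y(0)\ne0}\inf\{k:\mathrm P(\|y(k)\|\ge\epsilon\|y(0)\|)\le\epsilon\}.
$$
The *mean-square consensus time* $T_{\rm ms}$ is the least $k$ such that $\mathrm E\|y(k)\|^2\le\frac14\|y(0)\|^2$ for all $y(0)\in\mathcal Y$.

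**Problem 1.** *Determine how small these times can be made by the choice of protocol, and which features of $\mathcal G$ limit them.*

No bound on the weights is assumed. The next lemma shows that stability supplies one, in a norm adapted to the protocol.

**Lemma 1.** *Suppose $T_{\rm ms}<\infty$ and put $\gamma_0=1/(2T_{\rm ms})$. There is a positive definite quadratic form $Q$ on $\mathcal Y$ such that, for all $y\in\mathcal Y$ and all $i,j$,*
$$
\mathrm E\,Q(W(0)y)\le(1-\gamma_0)Q(y),\tag{2}
$$
$$
p_{ij}\,Q(L_{ij}y)\le\frac{33\Delta}{n}\,Q(y).\tag{3}
$$

*Proof:* See Appendix A.

## III. Randomized consensus with symmetric weights

**Theorem 1.** *Suppose that all $\mathbf A_{ij}$ are symmetric (possibly indefinite), or that $\|W_{ij}\|\le1$ for all $i,j$. Then*
$$
T_{\rm ms}\ge\frac{n}{12\sqrt\Delta\,\lambda_2}.
$$
*In particular, this holds for every protocol with $d=1$.*

*Proof:* Assume $T_{\rm ms}<\infty$ and work on $\mathcal Y$. Jensen's inequality gives $\|(I-\bar L)^{T_{\rm ms}}\|\le\frac12$. Under either hypothesis $\|I-\bar L\|\le1$, so the Neumann series gives $\|\bar L^{-1}\|\le2T_{\rm ms}$. Choose a unit vector $v\in\mathcal Y$ with $\sum_{\{i,j\}\in E}\|v_i-v_j\|^2=\lambda_2$.

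Suppose the weights are symmetric and $\alpha\mathbf A_{ij}\xi=\lambda\xi$ with $\xi\neq0$. Applying (3) to $b_{ij}\otimes\xi$ gives $4p_{ij}\lambda^2\le33\Delta/n$. Since $p_{ij}\le1/n$, we get $p_{ij}|\lambda|\le3\sqrt\Delta/n$. Hence $v^\top\bar Lv\le6\sqrt\Delta\,\lambda_2/n$. As $\bar L$ is positive definite on $\mathcal Y$, the claim follows.

Suppose instead that $\|W_{ij}\|\le1$. Then $\|\alpha\mathbf A_{ij}\delta\|^2\le\delta^\top\alpha\mathbf A_{ij}\delta$ for all $\delta\in\mathbb R^d$. For $z=\bar L^{-1}v$, Cauchy–Schwarz gives
$$
1=(v^\top\bar Lz)^2\le\Big(\sum_{i,j}p_{ij}\|v_i-v_j\|^2\Big)z^\top\bar Lz\le\frac{2\lambda_2}{n}\,2T_{\rm ms}.\qquad\blacksquare
$$

A faster protocol must therefore use nonsymmetric weights, and some of its updates must be able to increase the disagreement.

## IV. Randomized consensus with nonsymmetric weights

### A. Network topology

**Assumption 1.** The set $V$ is partitioned into cliques $V_v$, called *groups*, indexed by the vertices of a tree $\mathcal T$ with root $o$ and depth at most $D$, where $D\ge1$. We have $|V_v|=4$ for $v\ne o$, and $4\le|V_o|\le7$. Three agents in each group are labelled $(v,1),(v,2),(v,3)$. If $v$ has parent $\pi(v)$, then $(v,a)$ is adjacent to $(\pi(v),a)$ for $a=1,2$, and also for $a=3$ when $d$ is odd.

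Write $H^r$ for the graph joining the vertices at distance at most $r$ in $H$.

**Lemma 2.** *Let $H$ be a connected graph on $V$, with $n\ge4$. If $\mathcal G\supseteq H^{13}$, then Assumption 1 holds for every $d$, with $D=2\operatorname{diam}H$.*

*Proof:* In a rooted tree with at least four vertices, take a deepest vertex whose subtree has at least four vertices. Each of its child subtrees has at most three vertices, so its whole subtree lies within distance 3 of it. Removing the $j\le4$ deepest vertices of this subtree leaves a tree or nothing. The removed vertices are pairwise within distance 6.

Start with a breadth-first tree of $H$. Apply the operation once with $j=n\bmod4$, at a vertex $i_*$, and call the remaining tree $H'$. Then apply it repeatedly with $j=4$, which partitions $H'$ into groups of four. Label three agents in each group. Add the initially removed vertices to the group containing $i_*$, and call this group $V_o$. Every group has diameter at most 9 in $H$.

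Contracting the groups in $H'$ gives a connected graph of diameter at most $2\operatorname{diam}H$. Let $\mathcal T$ be its breadth-first tree from $o$. Labelled agents in adjacent groups are within distance $6+1+6=13$. $\blacksquare$

### B. Design of the weights

Each agent selects uniformly among its group mates and, if Assumption 1 provides one, its counterpart in the parent group. Every link used then has $\mathrm P_{ij}+\mathrm P_{ji}\ge\frac14$.

Split the coordinates into blocks of size two and at most one block of size three, and use block diagonal weights. It is then enough to treat $d\in\{2,3\}$. Coordinate indices $a$ are read modulo $d$.

We name the $a$-th coordinates in each group as follows.

- The *sensor* $s_v^a$ belongs to agent $(v,a)$. At the root we write $\sigma^a=s_o^a$.
- The *reservoir* $r_v^a$ belongs to agent $(v,a-1)$.
- For $v\ne o$, the other two are $f_v^a$ and $h_v^a$. At the root, the others are $\eta_1^a,\dots,\eta_\ell^a$, with $2\le\ell\le5$.

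Agent $(v,a)$ thus holds both $s_v^a$ and $r_v^{a+1}$. For $v\ne o$, let $t_v^{a+1}$ be coordinate $a+1$ of agent $(v,a-1)$. It is one of $s_v^{a+1},f_v^{a+1},h_v^{a+1}$.

Let $n_v$ be the number of vertices in the subtree $\mathcal T_v$ rooted at $v$. For a large absolute constant $\Lambda$, set
$$
g_v=\Lambda n_v,\qquad m_v=\Lambda(n_v+D),\qquad\gamma=\frac1{2D},\qquad\kappa=\frac\gamma{\Lambda^2}.
$$

A *channel* on a link $\{i,j\}$ is a matrix $\beta\,\mathbf e_a\mathbf e_{a'}^\top$. In (1), it moves coordinate $a$ from $i$ to $j$ in proportion to its *rate* $\beta(x_i^{a'}-x_j^{a'})$. For every $a$ and every $v\ne o$, we install the following channels.

| Channel | From | To | Rate |
|---|---|---|---|
| C1 | $r_v^{a+1}$ | $r_{\pi(v)}^{a+1}$ | $g_v(s_v^a-s_{\pi(v)}^a)$ |
| C2 | $r_v^a$ | $s_v^a$ | $(r_v^{a+1}-t_v^{a+1})/m_v$ |
| C3 | $s_v^a$ | $f_v^a$ | $s_v^a-f_v^a$ |
| C4 | $s_v^a$ | $h_v^a$ | $\gamma(s_v^a-h_v^a)$ |
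| C5 | $r_o^a$ | $\eta_1^a$ | $\kappa(r_o^a-\eta_1^a)/n$ |
| C6 | each $\xi\in\{\sigma^a,\eta_2^a,\dots,\eta_\ell^a\}$ | $\eta_1^a$ | $\kappa(\xi-\eta_1^a)$ |

In each row, the rate is a multiple of a coordinate difference between the two agents involved. Let $\mathbf B_{ij}$ be the sum of the channels on $\{i,j\}$, and on the links used set
$$
\mathbf A_{ij}=\mathbf A_{ji}=\frac{\mathbf B_{ij}}{\mathrm P_{ij}+\mathrm P_{ji}}.\tag{4}
$$

**Remark 1.** Channels C1 and C2 create a wave on the tree, in which the reservoirs of coordinate $a+1$ act as momenta for the sensors of coordinate $a$. Channel C3 damps the high frequencies, where random activation injects noise, and C4 damps the low ones. As the wave dies out, all surplus collects at the root. Channels C5 and C6 adjust the root sensor until that surplus vanishes.

### C. Convergence of the second moment and the $\epsilon$-consensus time

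**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. If $d\ge2$ and Assumption 1 holds, there is a protocol such that*
$$
\mathrm E\|y(k)\|^2\le Cn^3\,\mathrm e^{-ck/(nD)}\|y(0)\|^2\tag{5}
$$
*for all $k$ and $y(0)$. The states converge to their average almost surely, and*
$$
T_{\rm ms}\le CnD\log n,\qquad T(\epsilon)\le CnD\log(n/\epsilon).
$$
*For $n$ above an absolute constant, one can use (4) with an absolute constant step size.*

*Proof:* See Appendix B.

No bound on the degrees is required. Lemma 2 now gives the following statement.

**Corollary 1.** *Let $H$ be any connected graph with $n\ge4$, and let $d\ge2$. On $\mathcal G=H^{13}$, some protocol has $T(\epsilon)=O(n\operatorname{diam}(\mathcal G)\log(n/\epsilon))$.*

## V. Lower bounds for arbitrary weights

The standard finite-speed argument shows that Corollary 1 is optimal up to a factor $O(\log n)$ when degrees are bounded and $\epsilon=1/n$.

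**Lemma 3.** *For every protocol and every $\epsilon\le1/n$,*
$$
T(\epsilon)\ge\frac{n\operatorname{diam}\mathcal G}{6(\Delta+1)}.
$$

*Proof:* Take $i,j$ at distance $l=\operatorname{diam}\mathcal G$. Give $i$ a unit vector and all other agents zero. If $x_j(k)\ne0$, the edges of some walk of length $l$ from $i$ have been activated in order. Each agent takes part in a slot with probability at most $(\Delta+1)/n$. For $k\le nl/(6(\Delta+1))$, this event therefore has probability at most
$$
\binom kl\Big(\frac{\Delta+1}n\Big)^l\le(\mathrm e/6)^l<\frac12.
$$
On its complement, $\|y(k)\|\ge1/n\ge\epsilon\|y(0)\|$. $\blacksquare$

The next theorem shows that Corollary 1 fails if $H^{13}$ is replaced by $H$.

**Theorem 3.** *Let $U\subset V\setminus\{i_0\}$ be nonempty, and suppose that every edge leaving $U$ ends at $i_0$. Put $\nu=|U|(n-|U|)/n$. Every protocol, in every dimension, satisfies*
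$$
T_{\rm ms}\ge\frac{n\,\nu^{2/3}}{17\,\Delta^{4/3}}.
$$

*Proof:* See Appendix C.

The reason is that everything crossing the cut perturbs $x_{i_0}$, and every comparison of the two sides must use $x_{i_0}$. With two disjoint links, each coordinate can be compared on one link and transported on the other.

## VI. Application in formation control with position estimation

Planar robots already have two-dimensional states. In the scheme of [1, Sec. VI], robot $i$ has position $q_i$, estimate $\hat q_i$ and target $q_i^*$. The errors $x_i=\hat q_i-q_i$ obey (1), and each gossiping robot moves by $-\beta(\hat q_i-q_i^*)$. Let $\bar x$ be the average estimation error. Then $\psi_i=q_i-q_i^*+\bar x$ is the formation error up to a constant translation.

**Corollary 2.** *Under the hypotheses of Theorem 2, with its protocol and $1/D\le\beta\le1$, there are absolute constants $C,c>0$ such that*
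$$
\mathrm E\|\psi(k)\|^2\le Cn^4D\,\mathrm e^{-ck/(nD)}\big(\|\psi(0)\|^2+\|y(0)\|^2\big).
$$

*Proof:* Robot $i$ gossips with probability at least $1/n$, and then $\psi_i\leftarrow(1-\beta)\psi_i-\beta y_i$. By convexity,
$$
\mathrm E\|\psi(k+1)\|^2\le\Big(1-\frac1{nD}\Big)\mathrm E\|\psi(k)\|^2+\mathrm E\|y(k)\|^2.
$$
Insert (5), taking $c\le\frac12$, and sum the geometric series. $\blacksquare$

## VII. Examples

The table compares $T_{\rm ms}$ on $\mathcal G=H^{13}$. The upper bounds on $\lambda_2$ come from a linear test function in the first two rows, and from the indicator of one branch at the root in the third.

| $H$ | $\lambda_2(\mathcal G)$ | Any symmetric weights | Theorem 2, $d\ge2$ |
|---|---|---|---|
| Path | $O(n^{-2})$ | $\Omega(n^3)$ | $O(n^2\log n)$ |
| Square grid | $O(n^{-1})$ | $\Omega(n^2)$ | $O(n^{3/2}\log n)$ |
| Complete binary tree | $O(n^{-1})$ | $\Omega(n^2)$ | $O(n\log^2n)$ |

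In the last row, the time constant guaranteed by [8] is of order $n^{3/2}$, despite its extra register and clock.

On the binary tree itself, Theorem 3 gives $T_{\rm ms}=\Omega(n^{5/3})$ for every protocol. Now replace each vertex by a four-clique and each edge by two disjoint links, as in Assumption 1. The resulting graph has maximum degree 6, and deleting two vertices still splits it into comparable parts. Yet $2\times2$ weights achieve $T_{\rm ms}=O(n\log^2n)$.

## VIII. Conclusion

Under Assumption 1, nonsymmetric weights in any dimension $d\ge2$ make the pairwise law (1) converge in $O(D\log(n/\epsilon))$ wake-ups per agent. On bounded-degree networks, a balanced one-vertex separator always costs polynomially many wake-ups per agent in mean square, while a two-vertex separator need not.

The weights require knowledge of the tree and have entries of order up to $n$. The constants are not optimized, and (5) allows a polynomially large transient. Assumption 1 does not cover the nearest-neighbor path or grid. We have not determined whether the logarithmic gap can be closed, or whether the exponent $2/3$ in Theorem 3 is sharp.

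## Appendix A: Proof of Lemma 1

Let $Q(y)=\sum_{k\ge0}(1-\gamma_0)^{-k}\,\mathrm E\|y(k)\|^2$, with $y(0)=y$. The second moment contracts by $\frac14$ every $T_{\rm ms}$ slots, while $(1-\gamma_0)^{T_{\rm ms}}\ge\frac12$. So the series converges, and shifting its index gives (2).

Fix $(i,j)$ with $p=p_{ij}>0$. Let $q$ be the probability that a slot involves $i$ or $j$. In such a slot the waking agent is a neighbor of $i$ or of $j$, so $p\le q\le2\Delta/n$. Put $K=\lfloor1/q\rfloor$. Then $1/K\le2q$ and $(1-q)^{K-1}\ge1/\mathrm e$.

Let $M$ be a product of $K-1$ independent updates, each conditioned to involve neither $i$ nor $j$. Each factor commutes with $W_{ij}$, and $L_{ij}M=L_{ij}$.

Consider the event that none of the first $K-1$ slots involves $i$ or $j$. By (2),
$$
Q(y)\ge\mathrm E\,Q(y(K-1))\ge\mathrm e^{-1}\,\mathrm E\,Q(My).
$$
Next consider the event that exactly one of the first $K$ slots involves $i$ or $j$, and that this slot selects $(i,j)$. It gives
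$$
Q(y)\ge\mathrm E\,Q(y(K))\ge Kp\,\mathrm e^{-1}\,\mathrm E\,Q(W_{ij}My).
$$
Since $L_{ij}y=My-W_{ij}My$,
$$
pQ(L_{ij}y)\le2\mathrm e\,(p+1/K)\,Q(y)\le6\mathrm e\,q\,Q(y).
$$
This proves (3), because $12\mathrm e<33$. $\blacksquare$

## Appendix B: Proof of Theorem 2

We may assume $d\in\{2,3\}$ and $D\le n$, and that the states have zero average. We also assume $n\ge\Lambda\ge8$. For the finitely many smaller networks, ordinary pairwise averaging gives (5) after adjusting $c$.

For a channel $\tau$, let $F_\tau y$ be the vector that subtracts its rate from its source and adds it to its target. A dot denotes the derivative along $\dot y=\sum_\tau F_\tau y$. By (4), the expected increment in one slot is $\frac\alpha n\dot y$. In Steps 1–3, all constants are absolute and independent of $\Lambda$.

### 1) Change of variables

Let $N$ be the number of non-root groups, and put $\mu=\sum_{v\ne o}m_v$. Since $\sum_{v'\in\mathcal T_v}n_{v'}\le Dn_v$ for $v\neq o$,
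$$
\sum_{v'\in\mathcal T_v}m_{v'}\le2Dg_v,\qquad\Lambda DN\le\mu\le2\Lambda DN,\qquad\frac{\kappa\mu}n\le\frac1\Lambda.\tag{6}
$$

Let $\mathcal H$ be the space of real functions on $\mathcal T\setminus\{o\}$, with inner product $\langle u,u'\rangle=\sum_vm_vu_vu'_v$. Norms of such functions are taken in $\mathcal H$, so $\|\mathbf 1\|^2=\mu$. With the convention $u_o=0$, define
$$
(L_gu)_v=g_v(u_v-u_{\pi(v)})-\sum_{v':\,\pi(v')=v}g_{v'}(u_{v'}-u_v).
$$
The operator $u\mapsto(L_gu)/m$ is self-adjoint and positive definite on $\mathcal H$. Let $\Omega$ be its positive square root. Then
$$
\|\Omega u\|^2=\sum_vg_v(u_v-u_{\pi(v)})^2.
$$
The values of $g$ at the children of $v$ sum to at most $g_v$, and $g_v\le m_v$. Hence $\|\Omega u\|^2\le4\|u\|^2$. Cauchy–Schwarz along the paths to the root, together with (6), gives
$$
\|u\|^2\le D\sum_v(u_v-u_{\pi(v)})^2\sum_{v'\in\mathcal T_v}m_{v'}\le2D^2\|\Omega u\|^2.
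$$
Thus the spectrum of $\Omega$ lies in $[\gamma,2]$.

For $v\ne o$, put
$$
u_v^a=s_v^a-\sigma^a,\qquad\tilde f_v^a=f_v^a-\sigma^a,\qquad\tilde h_v^a=h_v^a-\sigma^a,
$$
$$
z_v^a=s_v^a+r_v^a+f_v^a+h_v^a-4\sigma^a,\qquad w^a=\Omega^{-1}(z^{a+1}/m).
$$
Collect the variables as
$$
X=(w^a,u^a,\tilde f^a,\tilde h^a)_a\in\mathcal H^{4d},\qquad R=\sqrt\mu\,(\sigma^a,\eta_1^a,\dots,\eta_\ell^a)_a,
$$
where $R$ has the Euclidean norm. Write $\|y\|_*^2=\|X\|^2+\|R\|^2$.

Let $\rho^a=u^a+\tilde f^a+\tilde h^a+(t^a-\sigma^a\mathbf 1)$. Then $r_v^a-t_v^a=z_v^a-\rho_v^a$ and $\|\rho^a\|\le4\|X\|$. Only C1 changes the total of a coordinate in a group. Reading off the table, we obtain
$$
\begin{aligned}
\dot w^a&=-\Omega u^a&&-4\dot\sigma^{a+1}\,\Omega^{-1}(\mathbf 1/m),\\
\dot u^a&=\Omega w^a-(u^a-\tilde f^a)-\gamma(u^a-\tilde h^a)&&-\rho^{a+1}/m-\dot\sigma^a\mathbf 1,\\
\dot{\tilde f}{}^a&=u^a-\tilde f^a&&-\dot\sigma^a\mathbf 1,\\
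\dot{\tilde h}{}^a&=\gamma(u^a-\tilde h^a)&&-\dot\sigma^a\mathbf 1.
\end{aligned}\tag{7}
$$
We regard the terms containing $\rho$ or $\dot\sigma$ as a perturbation. We have $m_v\ge\Lambda D$, $\|\Omega^{-1}\|\le2D$ and $\dot\sigma^a=\kappa(\eta_1^a-\sigma^a)$. So the perturbation has norm at most
$$
C\Big(\frac\gamma\Lambda\|X\|+\kappa\|R\|\Big).\tag{8}
$$

### 2) The damped wave

Without the perturbation, (7) splits in an orthonormal eigenbasis of $\Omega$ into the scalar systems
$$
\dot w=-\omega u,\qquad\dot u=\omega w-\delta_1-\gamma\delta_2,\qquad\dot f=\delta_1,\qquad\dot h=\gamma\delta_2.
$$
Here $\delta_1=u-f$, $\delta_2=u-h$, $\gamma\le\omega\le2$ and $\gamma\le1$. Define
$$
\Phi_0=w^2+u^2+f^2+h^2,\qquad\Phi_1=\omega w(3f-u),\qquad\Phi_2=\frac\gamma\omega\,w(3h-u-f).
$$
Differentiation and Young's inequality give
$$
\begin{aligned}
\dot\Phi_0&=-2\delta_1^2-2\gamma\delta_2^2,\\
\dot\Phi_1&=-\omega^2w^2-2\omega^2u^2+3\omega^2u\delta_1+4\omega w\delta_1+\gamma\omega w\delta_2\\
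&\le-\tfrac12\omega^2(w^2+u^2)+25\delta_1^2+\gamma\delta_2^2,\\
\dot\Phi_2&=-\gamma(w^2+u^2)+\gamma u(3\delta_2-\delta_1)+\frac{4\gamma^2}\omega w\delta_2\\
&\le-\tfrac12\gamma(w^2+u^2)+\delta_1^2+17\gamma\delta_2^2.
\end{aligned}
$$
Also $|\Phi_1|+|\Phi_2|\le5\Phi_0$. The form $\Phi_0+(\Phi_1+\Phi_2)/26$ therefore lies between $\frac12\Phi_0$ and $2\Phi_0$. Its derivative is at most
$$
-\delta_1^2-\gamma\delta_2^2-\tfrac1{52}(\omega^2+\gamma)(w^2+u^2).
$$
Note also that $\Phi_0\le5(w^2+u^2)+2\delta_1^2+2\delta_2^2$.

Summing over the eigenbasis and over $a$ gives a form $\Phi$ with $\frac12\|X\|^2\le\Phi(X)\le2\|X\|^2$. Put
$$
\mathcal D=\sum_a\big(\|\Omega w^a\|^2+\|\Omega u^a\|^2+\|u^a-\tilde f^a\|^2\big).
$$
By (8), along the full system we have, for an absolute $c_1>0$,
$$
\dot\Phi\le-c_1(\gamma\|X\|^2+\mathcal D)+C\Big(\frac\gamma\Lambda\|X\|^2+\kappa\|X\|\|R\|\Big).\tag{9}
$$

### 3) The root group

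Let $Z^a=\sum_{v\ne o}z_v^a=\langle\mathbf 1,\Omega w^{a-1}\rangle$. Since coordinate $a$ sums to zero over the network,
$$
r_o^a-\eta_1^a=-Z^a-n\sigma^a-\zeta^a,\qquad\zeta^a:=(\eta_1^a-\sigma^a)+\sum_{j=1}^\ell(\eta_j^a-\sigma^a).\tag{10}
$$
Hence
$$
\dot\sigma^a=\kappa(\eta_1^a-\sigma^a),\qquad\dot\eta_j^a=\kappa(\eta_1^a-\eta_j^a)\quad(j\ge2),
$$
$$
\dot\eta_1^a=-\kappa\eta_1^a+\kappa\sum_{j\ge2}(\eta_j^a-\eta_1^a)-\frac\kappa n(Z^a+\zeta^a).
$$
Without the last term, these equations read $\dot R=-\kappa\mathcal BR$, where $\|\mathcal B\|\le C$ and, for an absolute $c_2>0$,
$$
R^\top\mathcal BR=\mu\sum_a\Big[(\sigma^a)^2-\sigma^a\eta_1^a+(\eta_1^a)^2+\sum_{j\ge2}(\eta_j^a-\eta_1^a)^2\Big]\ge c_2\|R\|^2.
$$

We cancel the term $Z^a$ by a change of variable. Put $\Sigma^a=\langle\mathbf 1,u^a+\tilde f^a+\tilde h^a\rangle$. By (7),
$$
\dot\Sigma^{a-1}=Z^a-\sum_v\rho_v^a-3\mu\dot\sigma^{a-1}.
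$$
Let $\hat R$ be $R$ with each $\eta_1^a$ replaced by $\eta_1^a+\frac\kappa n\Sigma^{a-1}$. By (6), $\|\hat R-R\|\le C\|X\|/\Lambda$. The only nonzero entries of $\dot{\hat R}+\kappa\mathcal BR$ are
$$
-\frac{\kappa\sqrt\mu}n\Big(\zeta^a+\sum_v\rho_v^a+3\mu\dot\sigma^{a-1}\Big).
$$
Cauchy–Schwarz, (6) and $n\ge4N$ give
$$
\frac{\sqrt\mu}n\Big|\sum_v\rho_v^a\Big|\le\frac{\sqrt\mu}n\sqrt{\frac N{\Lambda D}}\,\|\rho^a\|\le\|\rho^a\|.
$$
The other two terms are bounded using $n\ge\Lambda$ and (6). This yields
$$
\|\dot{\hat R}+\kappa\mathcal BR\|\le C\kappa\big(\|X\|+\|R\|/\Lambda\big),
$$
and therefore
$$
\frac{d}{dt}\|\hat R\|^2\le-2c_2\kappa\|R\|^2+C\kappa\Big(\|X\|^2+\|X\|\|R\|+\frac{\|R\|^2}\Lambda\Big).\tag{11}
$$

Set
$$
\Psi(y)=\Phi(X)+\|\hat R\|^2,\qquad\mathcal J(y)=\mathcal D+\gamma\|X\|^2+\kappa\|R\|^2.
$$
Since $\kappa=\gamma/\Lambda^2$, we have $\kappa\|X\|\|R\|\le(\gamma\|X\|^2+\kappa\|R\|^2)/\Lambda$. All positive terms in (9) and (11) thus sum to at most $C\mathcal J/\Lambda$. Fix $\Lambda$ large enough that, for an absolute $c_3>0$,
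$$
\tfrac14\|y\|_*^2\le\Psi(y)\le4\|y\|_*^2,\qquad\dot\Psi\le-c_3\mathcal J.\tag{12}
$$
From now on, constants may depend on this fixed $\Lambda$.

### 4) Convergence of the second moment

We claim that
$$
\sum_\tau\|F_\tau y\|_*^2\le C\mathcal J(y).\tag{13}
$$
Write $\phi$ for the rate of the channel under consideration.

- **C1.** The channel changes $z^{a+1}$ by $-(\phi/g_v)L_g\mathbf 1_{\mathcal T_v}$. So it changes $w^a$ by $-(\phi/g_v)\Omega\mathbf 1_{\mathcal T_v}$, whose squared norm is $\phi^2/g_v$. The sum over $v$ is $\|\Omega u^a\|^2$.
- **C2.** Among the entries of $(X,R)$, only $u_v^a$ changes. The sum over $v$ is $\|\Omega w^a-\rho^{a+1}/m\|^2\le2\|\Omega w^a\|^2+C\gamma^2\|X\|^2$.
- **C3 and C4.** The sums are $2\|u^a-\tilde f^a\|^2$ and $2\gamma^2\|u^a-\tilde h^a\|^2$.
- **C5.** Only $\eta_1^a$ changes. By (10), (6) and $|Z^a|\le\sqrt\mu\,\|\Omega w^{a-1}\|$, the contribution is $\mu\phi^2\le C(\|\Omega w^{a-1}\|^2+\kappa^2\|R\|^2)$.
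- **C6.** Two root variables change by $\pm\phi$. If one is $\sigma^a$, then $u^a,\tilde f^a,\tilde h^a$ also change by $\phi\mathbf 1$, and $w^{a-1}$ changes by $4\phi\,\Omega^{-1}(\mathbf 1/m)$. The contribution is at most $C\mu\phi^2\le C\kappa^2\|R\|^2$.

This proves (13).

A link $\{i,j\}$ is activated with probability $(\mathrm P_{ij}+\mathrm P_{ji})/n$. It then changes $y$ by $\alpha/(\mathrm P_{ij}+\mathrm P_{ji})$ times the sum of $F_\tau y$ over its channels. Each link carries a bounded number of channels, and $\mathrm P_{ij}+\mathrm P_{ji}\ge\frac14$. Expanding the quadratic form $\Psi$ and using (12) and (13), we get
$$
\mathrm E\,\Psi(W(0)y)\le\Psi(y)-\frac{c_3\alpha}n\mathcal J(y)+\frac{C\alpha^2}n\mathcal J(y).
$$
Take $\alpha=c_3/(2C)$. Since $\mathcal J\ge\kappa\|y\|_*^2$ and $\kappa=1/(2\Lambda^2D)$,
$$
\mathrm E\,\Psi(y(k))\le\mathrm e^{-ck/(nD)}\,\Psi(y(0)).\tag{14}
$$

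### 5) Return to the Euclidean norm

Every $u_v^a,\tilde f_v^a,\tilde h_v^a,z_v^a,\sigma^a,\eta_j^a$ is at most $8\|y\|$ in absolute value. Also $\mu\le Cn^2$ and $\|w^a\|^2\le2D^2\sum_v(z_v^{a+1})^2/m_v$. Hence $\|y\|_*^2\le Cn^2\|y\|^2$.

Conversely, $y$ has zero average, so $\|y\|^2\le\sum_{a,i}(y_i^a-\sigma^a)^2$. We have $1\le m_v\le Cn$, and so
$$
\sum_v(z_v^a)^2\le Cn\|\Omega w^{a-1}\|^2.
$$
The non-root groups therefore contribute at most $Cn\|X\|^2$. For the root group, use (10), $\mu\ge N\ge n/11$, and
$$
(Z^a)^2\le\|\Omega\mathbf 1\|^2\|w^{a-1}\|^2=\Lambda N\|w^{a-1}\|^2.
$$
Together these give $\|y\|^2\le Cn\|y\|_*^2$.

Now (12) and (14) imply (5), and with it the bound on $T_{\rm ms}$. Markov's inequality gives the bound on $T(\epsilon)$. Finally, $\sum_k\mathrm E\|y(k)\|^2<\infty$ gives almost sure convergence. $\blacksquare$

## Appendix C: Proof of Theorem 3

Assume $T_{\rm ms}<\infty$, and take $Q$ and $\gamma_0$ from Lemma 1. Write $Q(\cdot,\cdot)$ for the associated bilinear form. Expanding (2) gives
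$$
2Q(y,\bar Ly)\ge\gamma_0Q(y)+\sum_{i,j}p_{ij}Q(L_{ij}y).
$$
Thus every solution of $\dot y=-\bar Ly$ in $\mathcal Y$ decays exponentially, $\bar L$ is invertible on $\mathcal Y$, and
$$
\int_0^\infty\mathrm e^{\gamma_0t}\sum_{i,j}p_{ij}Q(L_{ij}y(t))\,dt\le Q(y(0)).\tag{15}
$$

Let $\mathcal E$ be the set of ordered pairs of adjacent agents with one member in $U$ and the other equal to $i_0$. It has at most $2\Delta$ elements, and its total probability $p$ is at most $2\Delta/n$. For $e\in\mathcal E$ with endpoint $i\in U$, put $b_e=\mathbf e_i-\mathbf e_{i_0}$ and $\delta_e=y_i-y_{i_0}$. Then $L_ey=b_e\otimes\alpha\mathbf A_e\delta_e$. Define a quadratic form on $\mathbb R^d$ by
$$
\mathcal N(\xi)=\sum_{e\in\mathcal E}p_e\,Q(b_e\otimes\alpha\mathbf A_e\xi).
$$
All these pairs share $i_0$, so $b_e^\top b_{e'}\in\{1,2\}$ for $e,e'\in\mathcal E$. Apply (3) to $y=b_{e'}\otimes\xi$ and sum over $e$. This gives
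$$
\mathcal N(\xi)\le\frac{66\Delta^2}n\,Q(b_{e'}\otimes\xi)\qquad(e'\in\mathcal E,\ \xi\in\mathbb R^d).\tag{16}
$$

Let $\chi=\mathbf 1_U-\frac{|U|}n\mathbf 1$, so that $\|\chi\|^2=\nu$. Fix $\xi\ne0$ and start the differential equation at
$$
y(0)=\bar L(\chi\otimes\xi)=\sum_{e\in\mathcal E}p_e\,b_e\otimes\alpha\mathbf A_e\xi.
$$
By convexity, $Q(y(0))\le p\,\mathcal N(\xi)$. Since $y(0)\ne0$, this also shows $\mathcal N(\xi)>0$.

Put $S(t)=(\chi^\top\otimes I_d)\,y(t)$. Then $\dot S=-\sum_{e\in\mathcal E}p_e\,\alpha\mathbf A_e\delta_e$. Convexity and (16) give
$$
\mathcal N(\dot S)\le\frac{66\Delta^2p}n\sum_{e\in\mathcal E}p_eQ(L_ey).
$$
By (15),
$$
\int_0^\infty\mathrm e^{\gamma_0t}\mathcal N(\dot S)\,dt\le\frac{66\Delta^2p^2}n\,\mathcal N(\xi)\le\frac{264\Delta^4}{n^3}\,\mathcal N(\xi).
$$

On the other hand, $\int_0^\infty y\,dt=\chi\otimes\xi$. Hence $\nu\xi=\int_0^\infty S\,dt=-\int_0^\infty t\,\dot S\,dt$. By Cauchy–Schwarz,
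$$
\nu^2\mathcal N(\xi)\le\int_0^\infty t^2\mathrm e^{-\gamma_0t}\,dt\int_0^\infty\mathrm e^{\gamma_0t}\mathcal N(\dot S)\,dt\le\frac{528\Delta^4}{(n\gamma_0)^3}\,\mathcal N(\xi).
$$
Substituting $\gamma_0=1/(2T_{\rm ms})$ gives $T_{\rm ms}^3\ge n^3\nu^2/(4224\Delta^4)$, and $4224<17^3$. $\blacksquare$
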